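# ONE ROOT SUFFICES: PAIR REFINEMENT DETERMINES DIRECTED MINIMUM CUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decomposition-guided sparsification of 2-FWL relies on dense pair colors detecting the cuts that it uses. Stitch2-FWL needs this for undirected separators of at most two vertices. We treat arc cuts of any size in directed inputs. For every finite digraph with nonnegative capacities, the stable 2-FWL signature determines the global minimum cut value. Moreover, one side of some minimum cut can be recovered from the pair colors at any one of its vertices. No symmetry, degree bound, or balance between incoming and outgoing capacity is assumed. It follows that averaging arbitrary capacities over color classes never lowers connectivity. For unweighted digraphs, the signature also determines the minimum numbers of arc additions and of arc reversals that achieve $k$-arc-connectivity and, on weakly connected inputs, the minimum dijoin size. Dimension two is optimal for the minimum cut value. The theorem fails for prescribed terminals: a 16-vertex digraph has equally colored pairs with different maximum flows.

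## 1 INTRODUCTION

Which bottlenecks of a network can pair refinement see? Kiefer & Neuen (2022) showed that 2-FWL detects the decomposition of an undirected graph along one- and two-vertex separators. Stitch2-FWL uses their theorem to recover its sparse selector from dense colors, and names larger interfaces and directed inputs as possible extensions (Anonymous, 2026). Either extension first requires knowing which cuts the dense colors detect.

The standard argument needs one dimension too many. Once a source and a sink are fixed, color refinement determines the minimum cut between them, as it determines the optimum of any linear program (Grohe et al., 2014). Holding both terminals while refining takes 3-FWL. Pair refinement can hold only one, and Section 6 shows that it cannot always recover the flow between two given vertices.

We prove that one root nevertheless suffices for the smallest cut of the whole network. If the color classes are automorphism orbits, one can uncross a cut with its automorphic images. General inputs have no such images, since a network may have very coarse colors and no nontrivial automorphism. Direction adds a second obstacle: a set can have little outgoing capacity and arbitrarily large incoming capacity.

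The proof works with the fraction of each color class that leaves a cut. A second-moment argument settles cuts that contain at least half of one vertex color class and at most half of another. For the remaining cuts, we build a hierarchy of color-defined parts and stitch their boundaries into a fractional packing. The packing shows that one of these parts is at least as good as the original cut.

Our contributions are the minimum-cut theorem, an averaging principle with applications to directed network design, and an example that separates global connectivity from two-terminal flow.

## 2 COLORS AND PARTS

A *network* $G=(V,w)$ has a finite vertex set with $|V|\ge2$ and capacities $w:V^2\to[0,\infty)$ that vanish on the diagonal. An *arc* is a pair of positive capacity. A pair $(y,y')$ *leaves* $X$ if $y\in X$ and $y'\notin X$. Write $w(X)$ for the total capacity leaving $X$. A *cut* is a nonempty proper subset of $V$, and $\lambda(w)$ is the minimum value of a cut. We use submodularity:

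$$w(X\cap Y)+w(X\cup Y)\le w(X)+w(Y). \tag{1}$$

The inequality is strict if an arc joins $X\setminus Y$ and $Y\setminus X$.

**Refinement.** Dense 2-FWL starts from $c_0(a,b)=([a=b],w(a,b),w(b,a))$ and applies an injective encoding,

$$c_{i+1}(a,b)=\mathrm{Enc}\big(c_i(a,b),\{\!\{(c_i(a,t),c_i(t,b)):t\in V\}\!\}\big).$$

We write $G\equiv_{\mathrm D}H$ when joint refinement gives equal stable color histograms.

The stable coloring $c$ is *coherent*. This means that the diagonal is a union of color classes, the transpose of a class is a class, and $c(a,b)$ determines the number of pivots $t$ with any prescribed colors $c(a,t)$ and $c(t,b)$. Equivalent networks share these counts.

The diagonal classes partition $V$ into *fibers*. Every class is a biregular relation from one fiber to another, possibly the same. A function on pairs is *uniform* if it is constant on classes.

We use three standard properties of coherent colorings (Chen & Ponomarenko, 2019, Chapters 2–3).

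**(F1) Closure.** Unions of classes are closed under composition and under taking the generated equivalence relation.

**(F2) Triples.** The *type* of $(x,y,y')$ is the set of triples with the same three pair colors. In a uniformly random triple of one type, each coordinate pair is uniformly distributed on its class. Indeed, all pairs of that class have equally many extensions.

**(F3) Quotients.** A partition is *coherent* if its equivalence relation is a union of classes. Two parts have the same *kind* if they meet a common fiber, and they then meet every fiber in equally many vertices. Coloring $(T,T')$ by the set of colors in $T\times T'$ gives a coherent coloring of the parts, whose fibers are the kinds. A class $R$ projects to one quotient class, and all pairs in this image have equally many preimages in $R$. The restriction of a coherent coloring to one part is also coherent.

## 3 ROOTED CUTS

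Fix a coherent coloring and uniform capacities $w$. The *cells* at $x$ are the nonempty sets $R(x)=\{y:(x,y)\in R\}$, where $R$ ranges over the classes.

**Definition 1 (Rooted sets and blocks).** A set $X$ is *rooted at* $x$ if it is a union of cells at $x$. If $x'$ has the same diagonal color as $x$, the *copy* $X(x')$ is the union of the corresponding cells at $x'$. The vertex $x'$ may belong to an equivalent network. A *block* is a part of a coherent partition. Let $\lambda_*(w)$ be the minimum value of a rooted cut.

A block is rooted at each of its vertices. Singletons are rooted, and so are complements of rooted sets. In particular, reversing all arcs leaves $\lambda_*$ unchanged.

For $g:V\to\mathbb R$, put

$$D(g)=\sum_{y,y'}w(y,y')\big(g(y)-g(y')\big)_+=\int_{\mathbb R} w(\{g>r\})\,dr. \tag{2}$$

**Proposition 2 (Copies and cell averages).**

(a) *Copies of a rooted set have the same value and the same number of vertices of each diagonal color.*

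(b) *If $g$ is constant on the cells at a vertex, then $D(g)\ge\lambda_*(w)(\max g-\min g)$.*

(c) *Given $A\subseteq V$ and $x\in V$, let $g_x$ take the value $|A\cap P|/|P|$ on each cell $P$ at $x$. Then $D(g_x)\le w(A)$.*

*Proof.* By coherence, the capacity from $y$ into a given cell at $x$ depends only on $c(x,y)$. The same holds for the capacity from that cell into $y$. Cell sizes are determined by their colors, so (a) follows. The level sets in (2) are rooted, which gives (b).

For (c), the capacities from a cell $P$ to a cell $Q$ have constant row sums and constant column sums. Hence

$$\sum_{y\in P,\,y'\in Q}w(y,y')\big(g_x(y)-g_x(y')\big)=\sum_{y\in P,\,y'\in Q}w(y,y')\big(\mathbf 1_A(y)-\mathbf 1_A(y')\big).$$

The right side is at most the capacity leaving $A$ within $P\times Q$. Sum over the pairs of cells for which the left side is positive. □

Cell averaging alone does not prove $\lambda=\lambda_*$. If $A$ meets every cell at $x$, the lowest level set of $g_x$ is all of $V$. It costs nothing, so (c) allows every proper level set to cost more than $A$.

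## 4 FROM ROOTED CUTS TO GLOBAL CONNECTIVITY

**Theorem 3 (Main connectivity theorem).** *For every coherent coloring on at least two vertices and all uniform nonnegative capacities $w$, some minimum cut is a block or the complement of a block. Consequently, for networks $G$ and $H$,*

$$G\equiv_{\mathrm D}H\quad\Longrightarrow\quad\lambda(w_G)=\lambda(w_H). \tag{3}$$

Color refinement does not separate a directed six-cycle from two directed triangles. The Weisfeiler–Leman dimension of the directed minimum cut value is therefore exactly two.

**Removing balanced cuts.** For a set $A$ and a fiber $F$, write $\alpha_F=|A\cap F|/|F|$.

**Lemma 4 (Densities).** *If a cut $A$ has $w(A)<\lambda_*(w)$, then either $0<\alpha_F<\frac12$ for all fibers $F$, or $\frac12<\alpha_F<1$ for all fibers $F$.*

Appendix A proves this by uncrossing two independent samples from each triple type.

**The local unit.** A *ring* is a coherently colored set with fibers $L_1,\dots,L_k$, where $k\ge1$, together with off-diagonal classes $R_i\subseteq L_i\times L_{i+1}$ whose union is weakly connected. Indices are cyclic. Put $n_i=|L_i|$, and rotate the indices so that $n_1$ is smallest. For a set $X$, let $\rho_i=|X\cap L_i|/n_i$, and let $p_i$ be the fraction of $R_i$ that leaves $X$.

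**Lemma 5 (Ring inequality).** *Every nonempty subset $X$ of a ring either contains $L_1$ or satisfies $\sum_i n_ip_i\ge1$. In both cases,*

$$\sum_i n_ip_i-p_j+\rho_j\ge1\qquad\text{for every }j. \tag{4}$$

**Why local bounds compose.** We repeatedly merge parts along rings. Inequality (4) carries an invariant from each level of this hierarchy to the next. The hierarchy is built from the colors and the given cut, so the possibly unbalanced capacities never enter it.

**Lemma 6 (Block packing).** *Suppose $0<\alpha_F\le\frac12$ for all fibers. Let $d(y,y')$ be the fraction of the class of $(y,y')$ that leaves $A$. There are weights $z_X\ge0$ on blocks $X\ne V$ such that*

$$\sum_X z_X\ge1,\qquad\sum_{X:\,y\in X,\ y'\notin X}z_X\le d(y,y')\quad\text{for all }y,y'. \tag{5}$$

Appendices B and C prove Lemmas 5 and 6.

*Proof of Theorem 3.* Suppose that a cut $A$ has $w(A)<\lambda_*(w)$. By Lemma 4, after reversing all arcs and complementing $A$ if necessary, Lemma 6 applies. Uniformity of $w$ gives

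$$w(A)=\sum_{y,y'}w(y,y')\,d(y,y')\ge\sum_X z_X\,w(X)\ge\lambda_*(w),$$

a contradiction. Thus $\lambda=\lambda_*$, and Proposition 2(a) gives (3).

To obtain a block, add $\epsilon>0$ to every off-diagonal capacity. For small $\epsilon$, each minimum cut of the new network is minimum in the old one. Choose a rooted minimum cut $X$ of the new network. After reversal and complementation, we may assume $|X|\le|V|/2$.

All copies of $X$ are minimum cuts of the same size. If two distinct copies met, their intersection and union would both be cuts, and (1) would be strict. This is impossible, so distinct copies are disjoint. Lying in a common copy is a union of classes by (F1). The copies and the remaining singletons therefore form a coherent partition. □

## 5 DECOMPOSITION AND NETWORK DESIGN

The next statement concerns capacities that need not respect the colors.

**Theorem 7 (Averaging preserves connectivity).** *Let $G\equiv_{\mathrm D}H$, possibly with $G=H$. Let $u$ be any nonnegative capacity function on $V(G)$. Define $\bar u$ on $V(H)$ by giving each pair the mean of $u$ over its color class in $G$. Then $\lambda(\bar u)\ge\lambda(u)$.*

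*Proof.* Take a rooted minimum cut $X$ for $\bar u$, and let $F$ be the fiber of $G$ that corresponds to its root. The number of $x\in F$ for which $(y,y')$ leaves $X(x)$ depends only on $c(y,y')$. Replacing $u$ by its class means therefore preserves $\sum_{x\in F}u(X(x))$. By Proposition 2(a), this sum equals $|F|\lambda(\bar u)$. Each summand is at least $\lambda(u)$. □

**Corollary 8 (Critical arcs).** *Within a network, and across equivalent networks, the color of an arc determines whether it leaves some minimum cut.*

*Proof.* Suppose an arc of class $R$ leaves a minimum cut, and lower the capacity of $R$ slightly. Every new minimum cut is an old minimum cut that is left by an arc of $R$. By Theorem 3 one of them, $X$, is rooted at some $x$. Let $(y,y')\in R$ leave it. Every pair of color $R$ extends to a triple with the colors of $(x,y,y')$, and so leaves a copy of $X$. This copy is a minimum cut. □

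By (F1), the strong components that remain after deleting all critical arcs form a coherent partition. Dense colors can thus read a selector defined by this decomposition, whatever the size of the minimum cuts.

A digraph is *$k$-arc-connected* if at least $k$ arcs leave every cut. A *dicut* is the set of arcs entering a cut that no arc leaves. A *dijoin* is an arc set meeting every dicut.

**Corollary 9 (Integer optima).** *Equivalent unweighted digraphs agree on the following quantities, for every $k\ge1$:*

1. *the minimum number of added arcs, with parallel arcs allowed, that makes the digraph $k$-arc-connected;*
2. *the minimum number of arc reversals that does so, taken as infinite if no set of reversals works;*
3. *the minimum size of a dijoin, when the digraphs are weakly connected.*

*Proof.* Let $e$ be the indicator of the arc set. Minimize the total weight of $x\ge0$ subject to, respectively,

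$$\lambda(e+x)\ge k;\qquad x\le e,\ \ \lambda(e-x+x^{\mathsf T})\ge k;\qquad x\le e,\ \ \lambda(e+x^{\mathsf T})\ge1.$$

Class averaging fixes $e$, commutes with transposition, and preserves pointwise inequalities and totals. By Theorem 7 it carries feasible solutions from either digraph to the other. The fractional optima therefore agree.

Each fractional optimum equals the corresponding integer optimum:

1. Frank (1992) proves that the integer optimum is the maximum of $\sum_i(k-e(X_i))$ and $\sum_i(k-e^{\mathsf T}(X_i))$ over families of disjoint cuts. These sums also bound the fractional optimum from below.
2. The feasible region is a submodular-flow polytope with integer data, and hence is integral (Edmonds & Giles, 1977; Frank, 1982).
3. The minimum dijoin size equals the maximum number of disjoint dicuts (Lucchesi & Younger, 1978), which bounds the fractional optimum from below. □

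## 6 A BOUNDARY EXAMPLE

Theorem 3 cannot be proved one source–sink pair at a time. Take four copies $S,Y,Z,T$ of $\mathbb F_2^2$, called layers, with these unit-capacity arcs:

| Arc | Condition |
|---|---|
| $s\to y$ | $s_1=y_1$ |
| $s\to z$ | $s_2=z_1$ |
| $y\to t$ | $y_2=t_1$ |
| $z\to t$ | $z_2=t_2$ |
| $y\to z$ | $y_1+y_2=z_1+z_2$ |

This is an oriented variant of the parity construction of Cai et al. (1992).

**Proposition 10 (Two-terminal flow is not determined).** *All pairs in $S\times T$ have the same stable color, but their maximum flows are not all equal.*

*Proof.* For distinct layers $I,J$, let $\ell_{IJ}$ be the linear form on $I$ in the condition linking it to $J$, and set $\ell_{ST}=\ell_{TS}=0$. Color $(a,b)\in I\times J$ by $(I,J,\ell_{IJ}(a)+\ell_{JI}(b))$. Color $(a,b)\in I^2$ by $(I,a+b)$. We count the pivots of $(a,b)$ with prescribed colors.

- A pivot in the layer of an endpoint is fixed by its difference from that endpoint. Its other color then follows from the color of $(a,b)$.
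- If $a,b\in I$ and the pivot lies in $K\ne I$, the count depends only on $\ell_{IK}(a+b)$.
- If the three layers differ, the colors prescribe either one nonzero form or two independent forms on the pivot. The count does not depend on $a$ and $b$.

This coloring is coherent and determines the arcs, so it refines the stable coloring. It is constant on $S\times T$.

Write $y_{01}$ for the vector $(0,1)$ in $Y$, and similarly in the other layers. Three arc-disjoint paths join $s_{00}$ to $t_{00}$: one through $y_{00}$, one through $z_{00}$, and one through $y_{01}$ and $z_{10}$. In contrast, every path from $s_{00}$ to $t_{01}$ uses one of the two arcs $s_{00}\to y_{00}$ and $z_{01}\to t_{01}$. □

## 7 RELATED WORK AND LIMITATIONS

Kiefer & Neuen (2022) and Zhang et al. (2023) study how refinement detects small separators of undirected graphs. Anderson et al. (2015) define maximum flow and minimum cut in fixed-point logic with counting, which gives a bounded dimension. Averaging a linear program over color classes appears in their work and in Grohe et al. (2014). Arvind et al. (2019) seek exact dimensions for such optimization parameters. We know of no earlier proof of dimension two for directed connectivity.

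In algebraic graph theory, Godsil (1981) conjectured that a connected graph formed by one class of an association scheme has edge connectivity equal to its degree. Sun et al. (2025) proved this, and a recent preprint proves Brouwer's vertex analogue (arXiv:2612.46606). Godsil's statement is the case of Lemma 5 with one fiber and a symmetric class. Theorem 3 allows any number of fibers and classes, with capacities that need not be balanced.

Several classical ideas enter the proofs:

- The uncrossing of smallest cuts comes from the theory of atoms (Mader, 1971; Hamidoune, 1977).
- Appendix B removes nonterminals by splitting off, as in Goemans & Bertsimas (1993). Its averaging over centers is modeled on Coulhon & Saloff-Coste (1993).
- Appendix C adapts the dual ascent for minimum arborescences (Edmonds, 1967; Fulkerson, 1974), raising all parts of one kind together.

Our results concern arc cuts and do not determine directed vertex connectivity. They use stable dense colors, so they give no guarantee for a network of fixed depth. Corollary 8 makes a directed decomposition readable from dense colors, but does not show that a sparse refinement on that decomposition keeps every dense distinction.

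## 8 CONCLUSION

Pair refinement determines the global minimum cut value of every directed network, although it can miss the flow between two given vertices. Some minimum cut has a color-defined side, and as a result class averaging preserves connectivity constraints. Two questions remain. Does the signature determine directed vertex connectivity? Does the color of $(s,t)$ determine the smaller of the two maximum flows between $s$ and $t$?

## REFERENCES

M. Anderson, A. Dawar, and B. Holm. Solving linear programs without breaking abstractions. *Journal of the ACM*, 62(6), 2015.

Anonymous. Stitch2-FWL: Stitching global expressivity from local refinement. Manuscript under review, 2026.

V. Arvind, F. Fuhlbrück, J. Köbler, and O. Verbitsky. On the Weisfeiler–Leman dimension of fractional packing. arXiv:1910.11325, 2019.

*Brouwer's conjecture on the vertex connectivity of graphs from association schemes.* Preprint, arXiv:2612.46606.

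J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

G. Chen and I. Ponomarenko. *Coherent Configurations*. Central China Normal University Press, 2019.

T. Coulhon and L. Saloff-Coste. Isopérimétrie pour les groupes et les variétés. *Revista Matemática Iberoamericana*, 9, 1993.

J. Edmonds. Optimum branchings. *Journal of Research of the National Bureau of Standards*, 71B, 1967.

J. Edmonds and R. Giles. A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics*, 1, 1977.

A. Frank. An algorithm for submodular functions on graphs. *Annals of Discrete Mathematics*, 16, 1982.

A. Frank. Augmenting graphs to meet edge-connectivity requirements. *SIAM Journal on Discrete Mathematics*, 5, 1992.

D. R. Fulkerson. Packing rooted directed cuts in a weighted directed graph. *Mathematical Programming*, 6, 1974.

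C. D. Godsil. Equiarboreal graphs. *Combinatorica*, 1, 1981.

M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming*, 60, 1993.

M. Grohe, K. Kersting, M. Mladenov, and E. Selman. Dimension reduction via colour refinement. In *European Symposium on Algorithms*, 2014.

Y. O. Hamidoune. Sur les atomes d'un graphe orienté. *Comptes Rendus de l'Académie des Sciences, Série A*, 284, 1977.

S. Kiefer and D. Neuen. The power of the Weisfeiler–Leman algorithm to decompose graphs. *SIAM Journal on Discrete Mathematics*, 36(1), 2022.

L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 28, 1976.

C. L. Lucchesi and D. H. Younger. A minimax theorem for directed graphs. *Journal of the London Mathematical Society*, 17, 1978.

W. Mader. Minimale $n$-fach kantenzusammenhängende Graphen. *Mathematische Annalen*, 191, 1971.

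W. Mader. A reduction method for edge-connectivity in graphs. *Annals of Discrete Mathematics*, 3, 1978.

W. Sun, Y. Yang, and S.-J. Xu. A solution to Godsil's conjecture on the edge-connectivity of graphs in association schemes. Preprint, 2025.

B. Zhang, S. Luo, L. Wang, and D. He. Rethinking the expressive power of GNNs via graph biconnectivity. In *International Conference on Learning Representations*, 2023.

## A UNCROSSING WITHOUT AUTOMORPHISMS

This appendix proves Lemma 4. Let $A$ be a cut with $w(A)<\lambda_*$.

Suppose first that $\alpha_F\in\{0,1\}$ for some fiber. Choose $x\in A$ if $\alpha_F=0$, and $x\notin A$ if $\alpha_F=1$. The cell average $g_x$ then takes both values $0$ and $1$. Proposition 2 gives $w(A)\ge\lambda_*$, a contradiction. Hence $0<\alpha_F<1$ for all $F$.

If the lemma fails, $\frac12$ is a convex combination of the densities. There is then a probability measure $\mu$ on $V$, constant on each fiber, with $\mu(A)=\frac12$.

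### A.1 Two counting identities

For each triple $(x,y,y')$, sample a uniformly random triple of its type. Let $\xi,\eta,\eta'$ indicate which of the sampled coordinates lie in $A$. Expectations below refer to this experiment and depend on $(x,y,y')$. By (F2), the joint law of any two indicators depends only on the corresponding pair color.

For every pair $(y,y')$ and every function $\phi$ on $\{0,1\}^2$,

$$\sum_x\mu(x)\,\mathbb E[\xi\,\phi(\eta,\eta')]=\tfrac12\,\mathbb E[\phi(\eta,\eta')]. \tag{6}$$

For every $x$ in a fiber $F$,

$$\sum_{y,y'}w(y,y')\,\mathbb E[\xi\eta(1-\eta')]=\alpha_F\,w(A). \tag{7}$$

To see (6), note that its left side depends only on the class $R$ of $(y,y')$. Sum it over $R$. The triples involved form a union of types, and $\mu(x)$ is constant on each type. Each expectation may therefore be replaced by the actual value at its triple. The result is

$$\mu(A)\sum_{(y,y')\in R}\phi(\mathbf 1_A(y),\mathbf 1_A(y')),$$

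which proves (6). Likewise, the left side of (7) is constant on $F$, and its sum over $F$ is $|A\cap F|\,w(A)$.

### A.2 Two independent samples

Take independent samples $(\xi_i,\eta_i,\eta_i')$ for $i=1,2$, and put

$$\kappa_i=\eta_i(1-\eta_i'),\qquad\kappa_\cap=\eta_1\eta_2(1-\eta_1'\eta_2'),\qquad\kappa_\cup=\max_i\eta_i\cdot\big(1-\max_i\eta_i'\big).$$

Inequality (1) for a single arc gives $\kappa_\cap+\kappa_\cup\le\kappa_1+\kappa_2$. Define

$$U(x)=\sum_{y,y'}w(y,y')\,\mathbb E[\xi_1\xi_2(\kappa_\cap-\kappa_1)],$$

$$U'(x)=\sum_{y,y'}w(y,y')\,\mathbb E[(1-\xi_1)(1-\xi_2)(\kappa_\cup-\kappa_2)].$$

The two factors involving the root differ by $1-\xi_1-\xi_2$. Apply (6) to each sample, after averaging over the other one, whose $(\eta,\eta')$-law does not depend on $x$. This shows that the difference contributes zero when $x$ is averaged with respect to $\mu$. Therefore

$$\sum_x\mu(x)\big(U(x)+U'(x)\big)=\sum_{x,y,y'}\mu(x)\,w(y,y')\,\mathbb E[\xi_1\xi_2(\kappa_\cap+\kappa_\cup-\kappa_1-\kappa_2)]\le0. \tag{8}$$

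### A.3 Every root contributes positively

Fix $x\in F$, and set

$$g(y)=\Pr[\eta=1\mid\xi=1],\qquad j(y,y')=\Pr[\eta=\eta'=1\mid\xi=1].$$

The function $g$ is constant on the cells at $x$, and $g(x)=1$. By (F2), $j(y,y')\le\min(g(y),g(y'))$. Some pair starting in $F$ leaves $A$, and its color occurs at $x$. Hence $\varepsilon=\min g$ is less than $1$.

Identity (7) gives $\sum w(y,y')\,(g(y)-j(y,y'))=w(A)$. With $\psi(t)=t(t-\varepsilon)$, independence yields

$$\begin{aligned}\frac{U(x)}{\alpha_F^2}&=\sum_{y,y'}w(y,y')\big(g(y)^2-j(y,y')^2\big)-w(A)\\&=\sum_{y,y'}w(y,y')\big(\psi(g(y))-\psi(j(y,y'))\big)-(1-\varepsilon)\,w(A).\end{aligned}$$

The function $\psi$ is nonpositive on $[0,\varepsilon]$, and nonnegative and increasing on $[\varepsilon,1]$. So $\psi(j(y,y'))$ is at most both $\psi(g(y))$ and $\psi(g(y'))$. The last sum is therefore at least $D(\psi\circ g)$, which is at least $(1-\varepsilon)\lambda_*$ by Proposition 2(b). Thus

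$$U(x)\ge\alpha_F^2(1-\varepsilon)\big(\lambda_*-w(A)\big)>0.$$

The quantity $U'(x)$ is $U(x)$ for the cut $V\setminus A$ in the reversed network, so it is positive too. This contradicts (8). □

## B CUTS IN A RING

This appendix proves Lemma 5. Biregularity of $R_i$ gives

$$p_i\le\rho_i,\qquad\rho_{i+1}\ge\rho_i-p_i. \tag{9}$$

Say that $X$ *splits* $L_1$ if $0<\rho_1<1$. The main step is the implication

$$X\text{ splits }L_1\quad\Longrightarrow\quad\sum_i p_i\ge1/n_1. \tag{10}$$

It is vacuous if $n_1=1$, so assume $n_1\ge2$ while proving it.

Give each pair of $R_i$ capacity $1/|R_i|$, and call these capacities $u$. Then $u(X)=\sum_ip_i$. A vertex of $L_i$ has incoming and outgoing capacity $1/n_i$. Hence $u(X)$ is also the cut value of $X$ in the undirected graph with edge weights $\frac12(u(y,y')+u(y',y))$.

Among the sets splitting $L_1$, choose $X$ to minimize first $u(X)$, then $|X\cap L_1|$, and then $|X|$. Put $\theta=u(X)$ and $\alpha=\rho_1$. Weak connectivity gives $\theta>0$, and symmetry under complementation gives $\alpha\le\frac12$.

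### B.1 A color that never occurs inside $X$

Let $\delta(y,y')$ be the fraction of pairs in the class of $(y,y')$ with exactly one end in $X$. By (F2), $\delta$ is a pseudometric. The total weighted $\delta$-length of the undirected graph is $\theta$.

We use the splitting-off theorem (Lovász, 1976; Mader, 1978). In an undirected multigraph with all degrees even, the edges at any vertex $v$ can be paired, and each pair $yv,vy'$ replaced by an edge $yy'$, without changing the minimum cut value between any two other vertices.

Our weights are rational, so we may scale them to even integers, apply the theorem at each vertex outside $L_1$, discard loops, and scale back. The result is a weighted graph on $L_1$ in which every cut has value at least $\theta$. By the triangle inequality, its total $\delta$-length is at most $\theta$. This graph need not respect the colors.

Let $\Delta$ be the maximum of $\delta$ on $L_1^2$. For $x,y\in L_1$, put $h_x(y)=(\Delta-\delta(x,y))^2$. Every color in $L_1^2$ occurs at every $x\in L_1$, so $h_x$ has minimum $0$ and maximum $\Delta^2$. By integrating over level sets, the weighted sum of $|h_x(y)-h_x(y')|$ over the new edges is at least $\theta\Delta^2$. On the other hand,

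$$|h_x(y)-h_x(y')|\le\delta(y,y')\big(2\Delta-\delta(x,y)-\delta(x,y')\big).$$

For each $y\in L_1$, the mean of $\delta(x,y)$ over $x\in L_1$ is $2\alpha(1-\alpha)$. Averaging over $x$ gives

$$\theta\Delta^2\le\theta\big(2\Delta-4\alpha(1-\alpha)\big),\qquad\text{that is,}\qquad(\Delta-2\alpha)(\Delta-2+2\alpha)\le0.$$

Since $\alpha\le\frac12$, this forces $\Delta\ge2\alpha$. On a class in $L_1^2$, the value of $\delta$ is $2\alpha$ minus twice the fraction of its pairs inside $X$. Hence some class $R_0\subseteq L_1^2$ has no pair inside $X$.

### B.2 Distinct copies of $X$ are disjoint

Take $x\in X\cap L_1$. The cell average $g_x$ of $X$ is $1$ at $x$ and $0$ on $R_0(x)$. Every level set $\{g_x>r\}$ with $0\le r<1$ therefore splits $L_1$. By (2) and Proposition 2(c), each has value exactly $\theta$. The top level set lies inside $X$, so it equals $X$ by minimality. Thus $X$ is rooted at $x$, and all its copies are minimizers in the same sense.

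Let $X'$ and $X''$ be copies.

- If they meet in $L_1$, their intersection and union both split $L_1$, because $\alpha\le\frac12$. By (1) the intersection has value $\theta$. Minimality gives $X'=X''$.
- Otherwise, $X'\setminus X''$ and $X''\setminus X'$ both split $L_1$. Apply (1) to $X'$ and the complement of $X''$. By symmetry of the cut function, both differences have value $\theta$. Minimality gives $X'\cap X''=\varnothing$.

Lying in a common copy is a union of classes. If $R_i$ belongs to this union, then $p_i=0$, and otherwise $p_i=\rho_i$. Let $i\ge1$ be the first index with $p_i>0$. By (9),

$$\theta\ge p_i=\rho_i\ge\rho_1\ge1/n_1.$$

This proves (10).

### B.3 Proof of Lemma 5

Now let $X$ be any nonempty set. If it splits $L_1$, then (10) and the minimality of $n_1$ give $\sum_i n_ip_i\ge1$. If it misses $L_1$, let $L_i$ be the last fiber that it meets. Then $p_i=\rho_i\ge1/n_i$, so the same bound holds. In both cases (4) follows from $p_j\le\rho_j$.

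If $X$ contains $L_1$, then (9) gives $\rho_j\ge1-\sum_{i<j}p_i$. Also $\sum_i n_ip_i-p_j\ge\sum_{i<j}p_i$. Adding these inequalities gives (4). □

## C STITCHING THE PACKING

This appendix proves Lemma 6.

### C.1 The invariant

A state consists of a coherent partition and weights $z_X\ge0$ on parts of this partition or of earlier, finer ones. The *load* of a pair is the total weight of the sets that it leaves. Let $\pi(y)$ be the total weight of the sets containing $y$. For a kind $\tau$, define:

- $m_\tau$, the number of its parts;
- $\rho_\tau$, the fraction of its parts that meet $A$;
- $Z_\tau$, the total weight of the sets contained in its parts.

We maintain three conditions.

1. Every kind has $m_\tau\ge2$.
2. The function $\pi$ has a constant value $\pi_F$ on each fiber $F$, and the load of each pair $(y,y')$ is at most $d(y,y')$.
3. Whenever parts of kind $\tau$ meet the fiber $F$,

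$$Z_\tau/m_\tau\ge\rho_\tau-\alpha_F+\pi_F. \tag{11}$$

Start with singletons and zero weights. The kinds are then the fibers, and each has at least two vertices because $0<\alpha_F<1$. Both sides of (11) are zero.

### C.2 Raising the weights

A pair $(y,y')$ with ends in different parts has load $\pi(y)$. For each kind $\tau$, compute the minimum of $d(y,y')-\pi(y)$ over such pairs with $y$ in a part of kind $\tau$. Add this nonnegative amount to the weight of every part of that kind. Loads inside parts do not change, and both sides of (11) rise equally. All three conditions persist.

Let $R_\tau$ be the class of a pair attaining the minimum, and let $F$ be the fiber in which it starts. All pairs of $R_\tau$ join different parts, and now $d=\pi_F$ on $R_\tau$.

Let $p_\tau$ be the fraction of pairs $(y,y')\in R_\tau$ for which the part of $y$ meets $A$ and the part of $y'$ does not. Such a pair either leaves $A$, or has $y\notin A$ in a part that meets $A$. The first event has probability $\pi_F$. The second has probability $\rho_\tau-\alpha_F$, by biregularity and (F3). Hence (11) gives

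$$p_\tau\le Z_\tau/m_\tau. \tag{12}$$

### C.3 Merging along rings

Each class $R_\tau$ leads from $\tau$ to some kind. Following these classes produces a cycle of distinct kinds $\tau_1,\dots,\tau_k$, possibly with $k=1$. Abbreviate their parameters by $m_i,\rho_i,Z_i,p_i$.

Join the parts of these kinds along the classes $R_{\tau_i}$, and merge each weak component into one new part. The new partition is coherent by (F1). Every component contains parts of all $k$ kinds, so the components form a single new kind. Let there be $m$ of them, and let $\rho$ be the fraction that meet $A$.

By (F3), each component is a ring in the quotient, with $n_i=m_i/m$ parts of kind $\tau_i$. Number the cycle so that $n_1$ is smallest. In each ring, consider the set of parts that meet $A$. The parameters of this set in Lemma 5, averaged over the $m$ rings, are exactly $p_i$ and $\rho_i$.

**If $m\ge2$, continue.** Conditions 1 and 2 still hold, and the other kinds are unchanged. Apply (4) in each ring that meets $A$. In the other rings its left side is zero. Averaging gives

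$$\sum_i n_ip_i-p_j+\rho_j\ge\rho.$$

The new kind has total weight $Z=\sum_iZ_i$. By (12),

$$\frac Zm-\frac{Z_j}{m_j}=\sum_i\big(n_i-[i=j]\big)\frac{Z_i}{m_i}\ge\sum_i n_ip_i-p_j\ge\rho-\rho_j.$$

Every fiber met by the new kind is met by some $\tau_j$. Adding (11) for $\tau_j$ proves (11) for the new kind.

**If $m=1$, stop.** The single ring meets $A$, since every $\alpha_F$ is positive. Lemma 5 leaves two cases. If $\sum_i m_ip_i\ge1$, then $\sum_iZ_i\ge1$ by (12). Otherwise every part of kind $\tau_1$ meets $A$, and (11) gives

$$Z_1\ge m_1(1-\alpha_F)\ge2\cdot\tfrac12=1.$$

Each merge reduces the number of parts, so the procedure stops. At that point the total weight is at least one, and every load is at most $d$. Weight was placed only on parts whose kind had at least two members, and these are blocks different from $V$. This proves (5). □
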